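# LOST MESSAGES WITH HEAVY-TAILED LENGTHS: A PHASE TRANSITION AND THE LEAST POSSIBLE LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the asymptotic loss probability of a large buffer when the transmission time of a message equals its length and a message that does not fit is refused in full. This is the $GI/GI/1$ queue with complete rejection. The lengths obey a local power law of index $\alpha\in(1,2)$ with a power remainder. The interarrival times have all moments and a positive continuous density. Our formula holds as the capacity $N$ grows and the load tends to a limit in $(0,1]$, at any speed and from either side.

The formula changes at $\alpha_c=1.567\ldots$. At load one the loss probability is asymptotic to a constant times $N^{-\alpha}$ below $\alpha_c$, $N^{-\alpha}\log N$ at $\alpha_c$, and $N^{\theta-\alpha}$ above $\alpha_c$. Here $\theta\in(0,1)$ solves $\Gamma(1+\theta)\Gamma(1-\alpha)=\Gamma(1+\theta-\alpha)$. We also find, in variational form, the asymptotics of the least loss over all nonanticipating admission rules. Accepting every message that fits is optimal up to a constant factor throughout this range of loads if and only if $\alpha<\alpha_c$.

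## 1. Introduction

**1.1. Earlier work and the system under study.** Abramov [1] studied a buffer of $N$ packets that refuses a message unless all of its packets fit. He observed that a realistic model must let the transmission time depend on the length of the message, and called that problem hard. He analyzed instead a model with bounded lengths and independent transmission times. At the critical load its overflow probability has order $1/N$, and on average one message is refused per busy period (see also [2], [18]).

We keep the dependence and remove the bound. Our lengths have infinite variance, as reported for Web transfers by Crovella and Bestavros [7].

The resulting system is the classical queue with complete rejection. Gavish and Schweitzer [8] solved its Markovian case, and Gouweleeuw [10] gave approximations for a batch version. The closest result is due to Zwart [19]. For subexponential lengths and a fixed load below one, he proved that the loss probability is asymptotic to the probability that a message is longer than the whole buffer. We find where this law stops being valid as the load approaches one, and what replaces it.

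**1.2. The queueing model.** The lengths of messages are independent copies of $S>0$, with mean $m$ and tail $\overline F(z)={\bf P}\{S>z\}$. The interarrival times are independent copies of $T=\tau/\lambda$, independent of the lengths. The buffer has capacity $N$ and drains at unit rate. A message is accepted if its length does not exceed the free space. For integer $S$ and $N$ this is exactly a buffer of $N$ packets, each of which takes one time unit to send and then frees its place. Let $\Pi$ be the stationary probability of refusal.

Throughout the paper we assume:

**(A)** ${\bf P}\{z<S\le z+1\}=\alpha c\,z^{-\alpha-1}(1+O(z^{-\eta}))$ as $z\to\infty$, where $1<\alpha<2$ and $c,\eta>0$.

**(B)** ${\bf E}\tau=1$, all moments of $\tau$ are finite, and $\tau$ has a positive continuous density on $(0,\infty)$.

Pareto and Zipf lengths with Poisson or phase-type renewal input are examples. Put
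$$
\kappa=\alpha-1,\quad \varrho=\lambda m,\quad \varepsilon=\frac{m-1/\lambda}{c},\quad x=\varepsilon N^{\kappa},\quad \zeta=\min\{N,|\varepsilon|^{-1/\kappa}\}.
$$
Limits are taken along an arbitrary sequence with
$$
N\to\infty,\qquad \varrho\to\varrho_\infty\in(0,1]. \tag{1.1}
$$
By passing to subsequences, it suffices to treat three cases:

* **Case I:** $x\to x_0\in\mathbb R$.
* **Case II:** $x\to+\infty$.
* **Case III:** $x\to-\infty$.

In the first two cases $\varrho\to1$.

**1.3. The method and its sources.** The analysis has three parts.

*First*, we insert test functions into the stationary equation of the free space, as in the adjoint-relation approach to heavy traffic [3]. Powers give a recurrence for fractional moments. Powers were used as Lyapunov functions for heavy-tailed chains by Georgiou *et al.* [9]. Series of the type that solves our recurrence were studied by Patie [15].

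*Second*, we treat separately the states in which the free space is bounded. Above $\alpha_c$ they cause almost all refusals at the critical load.

*Third*, we smooth the value function of the admission problem, following an idea of Krylov [12].

The formal scaling limit of the free space is a stable process from which the jumps below zero are removed. Kim, Song and Vondraček [11] and Caballero, Chaumont and Rivero [4] determined when such processes reach zero. The number $\alpha_c$ is the spectrally negative case of their criterion [4, (6.1)], and $\theta$ below is a root of the corresponding Lamperti exponent. These two numbers thus come from known theory. Our contribution is the loss asymptotics of the queue and of its optimal control.

**1.4. What is proved?** For $p>-1$ define
$$
\Phi(p)=\frac\alpha\kappa+\int_0^1(1-y^{p-1})\big((1-y)^{-\alpha}-1\big)\,dy=\frac1p-\frac{\Gamma(1-\alpha)\Gamma(p)}{\Gamma(p+1-\alpha)}. \tag{1.2}
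$$
We have $\Phi'>0$, $\Phi(-1+)=-\infty$, $\Phi(1)>0$, and $\Phi(p)\sim|\Gamma(1-\alpha)|p^\kappa$ at infinity. Hence $\Phi$ has a single zero $\theta\in(-1,1)$. Put $\theta_+=\max\{\theta,0\}$.

With $\psi=\Gamma'/\Gamma$ we have $\Phi(0)=\psi(1-\alpha)-\psi(1)$. This decreases from $+\infty$ to $-\infty$ on $1<\alpha<2$ and vanishes at $\alpha_c=1.567\ldots$. So $\theta$ has the sign of $\alpha-\alpha_c$. Define
$$
\mathcal E_p(x)=\sum_{i\ge0}\frac{x^i}{\prod_{j=1}^i\Phi(p+j\kappa)}\quad(p\ge\theta),\qquad \Lambda(x)=\Phi(\alpha)\frac{\mathcal E_{\theta_+}(x)}{\mathcal E_\alpha(x)}.
$$
The main result, Theorem 5.3, states that under (A), (B) and (1.1),
$$
\frac{\Pi}{{\bf P}\{S>N\}}\sim
\begin{cases}
\Lambda(x)/\Phi(0), & \alpha<\alpha_c,\\[2pt]
1+\Lambda(x)\log(1+\zeta)/\Phi'(0), & \alpha=\alpha_c,\\[2pt]
1+A\,\Lambda(x)N^{\theta}, & \alpha>\alpha_c.
\end{cases} \tag{1.3}
$$
For $\alpha\le\alpha_c$ the formula is explicit and does not involve the law of $\tau$. The constant $A\in(0,\infty)$ is expressed in (3.2) through an invariant measure. At load one the decay exponent $\alpha-\theta_+$ is not monotone in $\alpha$: for $\alpha=1.5,\ 1.7,\ 1.9$ it is about $1.50,\ 1.38,\ 1.11$.

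**1.5. Conclusions on admission and redundancy.** Under the same assumptions, Theorem 6.3 shows that the least loss over all nonanticipating admission rules is asymptotic to $G(x){\bf P}\{S>N\}$. The function $G$ is the value of a variational problem depending only on $\alpha$. The least loss has no phase transition. So at load one and $\alpha>\alpha_c$, refusing some messages that fit reduces the loss by a factor of order $N^\theta$.

We also show that redundancy should be added beyond load one in a large buffer whenever it reduces a length-independent corruption probability at a linear rate, however small that rate is.

**1.6. Plan of the paper.** Section 2 derives the stationary relations, and Section 3 contains auxiliary results. Section 4 studies the free space and Section 5 the loss probability. Sections 6 and 7 treat admission rules and redundant packets.

## 2. Stationary characteristics of the system

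This section gives an exact identity for the free space and an estimate of its terms.

Decreasing $\eta$, assume $\eta<\min\{\kappa,1-\kappa\}$. Fix $\beta\in(0,\eta/2)$, with $\beta<\theta$ if $\theta>0$. The letters $C,\gamma$ denote positive constants that do not depend on large $N$, on the state, or on $\lambda$ in a compact subset of $(0,\infty)$. By (A), for $z>0$,
$$
|\overline F(z)-cz^{-\alpha}|\le Cz^{-\alpha-\eta},\quad \Big|{\bf E}[S;S>z]-\frac{\alpha c}{\kappa}z^{-\kappa}\Big|\le Cz^{-\kappa-\eta},\quad {\bf E}[S^2;S\le z]\le Cz^{1-\kappa}. \tag{2.1}
$$

In Sections 2–5 the state is *one plus* the free space seen by an arrival. Put $n=N+1$ and $z'=z-S\,{\bf I}\{S\le z-1\}$. The state moves from $z\in[1,n]$ to $\min\{n,z'+T\}$. Since ${\bf P}\{T\ge N\}>0$, there is a unique stationary law. Let $Z$ have this law. Then $\Pi={\bf E}\overline F(Z-1)$. Define
$$
M(p)={\bf E}Z^{p-\alpha},\qquad J=\frac1c{\bf E}(Z'+T-n)_+,\qquad Du(z)=\frac1c\,{\bf E}\int_z^{z'+T}u(\min\{y,n\})\,dy.
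$$

**Lemma 2.1.** *For every bounded measurable $u$ on $[1,n]$,*
$$
{\bf E}\,Du(Z)=u(n)J. \tag{2.2}
$$

**Proof.** Put $V(z)=\int_1^zu(\min\{y,n\})dy$. Then
$$
V(Z'+T)=V(\min\{n,Z'+T\})+u(n)(Z'+T-n)_+.
$$
Take expectations and use stationarity. ∎

The limiting operator is
$$
Lu(z)=\frac\alpha\kappa z^{-\kappa}u(z)+\int_0^z(u(z)-u(y))k_0(z,y)\,dy,\qquad k_0(z,y)=(z-y)^{-\alpha}-z^{-\alpha}.
$$
It uses only the values of $u$ on $(0,z]$, and $Lz^{p-1}=\Phi(p)z^{p-\alpha}$.

Call $h>0$ a *majorant* of a locally Lipschitz function $u$ on $(0,\infty)$ if $|u(y)|+y|u'(y)|\le h(y)$ almost everywhere and, for some $\nu$ and all $y_1,y_2$,
$$
h(y_1)\le h(y_2)\max\{y_1/y_2,\,y_2/y_1\}^\nu.
$$
In each application below $\nu$ is fixed.

**Lemma 2.2.** *If $h$ is a majorant of $u$, then for $1\le z\le n$,*
$$
|Lu(z)|\le Cz^{-\alpha-1}\int_0^zy\,h(y)\,dy,\qquad |(D+\varepsilon-L)u(z)|\le Cz^{-\alpha-1}\int_0^zy^{1-\eta}h(y)\,dy. \tag{2.3}
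$$
*The constant depends on $u$ and $h$ only through $\nu$. The value $n=\infty$ is allowed.*

**Proof.** For $y\ge z/2$ we have $|u(z)-u(y)|\le Ch(z)(z-y)/z$. For $y\le z/2$ we have $k_0(z,y)\le Cyz^{-\alpha-1}$. The two right-hand sides of (2.3) dominate constant multiples of $h(z)z^{-\kappa}$ and $h(z)z^{-\kappa-\eta}$, respectively. The first estimate follows.

Put $k(z,y)={\bf P}\{z-y<S\le z-1\}$. Fubini's theorem gives
$$
c(D+\varepsilon)u(z)={\bf E}[S;S>z-1]\,u(z)+\int_0^z(u(z)-u(y))k(z,y)\,dy+R,
$$
$$
R={\bf E}\int_0^T\big(u(\min\{z'+s,n\})-u(z)\big)\,ds.
$$
The first term is handled by (2.1).

For $y\ge z/2$, (2.1) gives $|k-ck_0|\le C(z-y)^{-\alpha-\eta}$. Since $\alpha+\eta<2$, this range contributes an error at most $Ch(z)z^{-\kappa-\eta}$. For $1<y\le z/2$, summing (A) over unit intervals gives
$$
|k-ck_0|\le Cz^{-\alpha-1}(1+yz^{-\eta})\le Cz^{-\alpha-1}y^{1-\eta}.
$$
The last bound also holds for $y\le\min\{1,z/2\}$, where $k=0$.

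It remains to bound $R$. On $\{z'\ge z/2\}$ its integrand has modulus at most $C(S+T)(1+T)^\nu h(z)/z$. This contributes at most $Ch(z)/z\le Ch(z)z^{-\kappa-\eta}$. On $\{z'<z/2\}$ the modulus is at most $(1+T)^\nu h(z')+h(z)$. By (A), ${\bf P}\{i\le z'<i+1\}\le Cz^{-\alpha-1}$ for $1\le i\le z/2$. So this event contributes at most $Cz^{-\alpha-1}\int_1^z(h(y)+h(z))dy$. ∎

Taking $u=z^{p-1}$ in both lemmas gives the recurrence
$$
\Phi(p)M(p)-\varepsilon M(p+\kappa)=n^{p-1}J+O(M(p-\eta)),\qquad p\ge-\tfrac12. \tag{2.4}
$$

## 3. Auxiliary results. The limiting equation and the boundary chain

We recall two known results and draw one consequence from each.

**Lemma 3.1** (Carmona, Petit and Yor [5]; see also [13]). *Let $\xi$ be a nonzero subordinator with Laplace exponent $\varphi$, and let $I=\int_0^\infty e^{-\xi_t}dt$. Then all positive moments of $I$ are finite, and $\varphi(s){\bf E}I^s=s\,{\bf E}I^{s-1}$ for real $s\ge1$.*

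**Lemma 3.2** (Meyn and Tweedie [14, Theorems 8.4.3 and 10.4.4]). *Let $P$ be a Markov kernel on $[1,\infty)$ that is irreducible with respect to some measure and whose bounded sets are small. Suppose that some function $V\ge0$, with $V(z)\to\infty$, satisfies $PV\le V$ outside a bounded set. Then $P$ has a nonzero $\sigma$-finite invariant measure $\mu$. Every $\sigma$-finite measure $\mu'$ with $\mu'P\le\mu'$ is a multiple of $\mu$.*

**Lemma 3.3.** *Let $\theta\ge0$. Then $\mathcal E_\theta>0$ on $\mathbb R$. The function $U(s)=s^{\theta-1}\mathcal E_\theta(-s^\kappa)$ solves $LU=-U$ and has the majorant $Cs^{\theta-1}(1+s)^{-\alpha-\theta}$. Moreover,*
$$
s^{\alpha+1}U(s)\to B_-:=\alpha\int_0^\infty yU(y)\,dy\in(0,\infty),\qquad s\to\infty. \tag{3.1}
$$

**Proof.** Applying $L$ term by term and using $\Phi(\theta)=0$ gives $LU=-U$. The function
$$
\varphi(s)=\Phi(\theta+\kappa s)=\int_0^1(1-y^{\kappa s})y^{\theta-1}\big((1-y)^{-\alpha}-1\big)\,dy
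$$
is the Laplace exponent of a subordinator. By Lemma 3.1, $\mathcal E_\theta(x)={\bf E}e^{xI}>0$. In particular $t\,\mathcal E_\theta'(-t)\le\mathcal E_\theta(-t/2)$ for $t>0$.

The function $\varphi(s)/s$ is analytic for $\operatorname{Re}s>-(1+\theta)/\kappa$. The abscissa of convergence of the Laplace transform of a positive measure is a singular point [17, Ch. II, Theorem 5b]. Therefore the identity ${\bf E}I^{s-1}=s^{-1}\varphi(s){\bf E}I^s$ shows that ${\bf E}I^{-q}<\infty$ for
$$
q<1+(1+\theta)/\kappa=(\alpha+\theta)/\kappa.
$$
Hence $|U(s)|+s|U'(s)|=O(s^{-r})$ at infinity for each $r<\alpha+1$. Choose such an $r>2$. Then
$$
U(s)=-LU(s)=\int_0^{s/2}U(y)k_0(s,y)\,dy+O(s^{-\kappa-r}).
$$
Here $s^{\alpha+1}k_0(s,y)$ tends to $\alpha y$ and is bounded by $Cy$. This proves (3.1). The majorant follows from (3.1) and the bound on $\mathcal E_\theta'$. ∎

Let $\theta>0$. The *boundary chain* is the chain with $n=\infty$ and $\varrho=1$. Denote its kernel by $P_*$ and its operator $D$ by $D_*$.

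By (B), its transition density from $[1,b]$ to $[b+1,b+2]$ is bounded below, so bounded sets are small. From all large states it descends by at least $1/2$ with probability bounded below, so it is irreducible. For $u=z^{\theta-1}+z^{\theta-\beta-1}$, Lemma 2.2 and $\Phi(\theta-\beta)<0$ give $D_*u\le0$ for large $z$. Thus Lemma 3.2 applies with $V(z)=\int_1^zu$. With $\mu$ the invariant measure, put
$$
g_*=D_*z^{\theta-1},\qquad A=\frac{\int\overline F(z-1)\,\mu(dz)}{c\int g_*\,d\mu}. \tag{3.2}
$$

**Lemma 3.4.** *Let $\theta>0$ and $\varrho\to1$. Let $a\to\infty$ and $\omega>0$ depend on $N$, and let $g_N\to g_*$ uniformly on bounded sets, with $|g_N(z)|\le Cz^{\theta-\alpha-\eta}$. Suppose that*
$$
{\bf E}[Z^{\theta-\beta-\alpha};Z\le a]=O(\omega),\qquad {\bf E}[g_N(Z);Z\le a]\sim\omega.
$$
*Then both integrals in (3.2) are finite and positive, and ${\bf E}[\overline F(Z-1);Z\le a]\sim cA\omega$.*

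**Proof.** For fixed $b$,
$$
{\bf P}\{Z'\le b\}{\bf P}\{T\le1\}\le{\bf P}\{Z\le b+1\}=O(\omega).
$$
So every subsequence has a further subsequence along which $\omega^{-1}{\bf P}\{Z'\in\cdot\}$ converges vaguely.

On $[1,n)$ the law of $Z$ is the convolution of the law of $Z'$ with the density of $T$. That density converges in $L^1$, and its limit can be approximated in $L^1$ by continuous functions with compact support in $(0,\infty)$. Hence $\omega^{-1}{\bf P}\{Z\in\cdot\}$ converges in total variation on bounded sets to a measure $\mu'$.

The transition probabilities into bounded sets converge uniformly to those of $P_*$. Stationarity therefore gives $\mu'P_*\le\mu'$, so $\mu'=s\mu$ with $s\ge0$.

Both $g_N$ and $\overline F(z-1)$ are $o(z^{\theta-\beta-\alpha})$ as $z\to\infty$, uniformly in $N$. The first hypothesis thus permits passage to the limit in their expectations. We obtain $s\int g_*d\mu=1$ and
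$$
\omega^{-1}{\bf E}[\overline F(Z-1);Z\le a]\to s\int\overline F(z-1)\,\mu(dz)=cA.\qquad∎
$$

## 4. Asymptotic results for the free space

We first bound the negative moments of $Z$. Theorem 4.2 then treats Cases I and II, and Theorem 4.3 treats Case III. Put $p_0=\max\{\theta,-1/2\}$. Let $\chi$ equal $1$ on $(0,1]$, vanish on $[2,\infty)$, and be linear in between.

**Lemma 4.1.** *Suppose either that $q=p>p_0$, or that $\theta\ge0$ and $(p,q)=(\theta,\theta-\beta)$. Then*
$$
M(q)\le C\big(n^{p-1}J+\varepsilon_+M(p+\kappa)\big). \tag{4.1}
$$
*If $\varepsilon\le0$, then uniformly in $1\le a\le n/2$,*
$$
{\bf E}[Z^{q-\alpha};Z\le a]\le Ca^{p+1}{\bf E}(Z+a)^{-\alpha-1}. \tag{4.2}
$$

**Proof.** Take $v=z^{p-1}$ in the first case and $v=z^{p-1}-\frac12z^{q-1}$ in the second. Then $0<v\le z^{p-1}$ on $[1,\infty)$. By Lemma 2.2, $(D+\varepsilon)v\ge\gamma z^{q-\alpha}$ for $z>z_1$, with $z_1$ fixed.

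Now replace $v$ by zero on $[1,z_1]$. By the definition of $D$, this does not decrease $Dv(z)$ for $z>z_1$. For $z\le z_1$ the new value is at least
$$
c^{-1}{\bf P}\{T>z_1\}\int_{z_1}^{z_1+1}v\ \ge\ \gamma.
$$
Thus (2.2) gives (4.1).

Inequality (4.2) is trivial for bounded $a$. For large $a$, use $u=v\chi(\cdot/a)$ with the majorant $C(y^{p-1}+y^{q-1})(1+y/a)^{-|p|-2}$. We have $Lu=Lv$ on $(0,a]$ and $\varepsilon\le0$. Lemma 2.2 therefore gives
$$
Du\ge\gamma z^{q-\alpha}\ \text{ on }(z_1,a],\qquad Du\ge-Ca^{p+1}z^{-\alpha-1}\ \text{ on }(a,n],
$$
with $z_1$ independent of $a$. Replace $u$ by zero on $[1,z_1]$ as before, and apply (2.2) with $u(n)=0$. ∎

**Theorem 4.2.** *Put $\ell=N$ in Case I and $\ell=\zeta$ in Case II. For each $p>p_0$, the quantity $\ell^{\alpha-p}M(p)$ has a limit $\mathfrak m(p)\in(0,\infty)$. In Case I,*
$$
N^\kappa J\to\frac{\Phi(\alpha)}{\mathcal E_\alpha(x_0)}>0,\qquad \mathfrak m(p)=\frac{\Phi(\alpha)\,\mathcal E_p(x_0)}{\Phi(p)\,\mathcal E_\alpha(x_0)}. \tag{4.3}
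$$
*In Case II, $\zeta^\kappa J\to0$, $\mathfrak m(p+\kappa)=\Phi(p)\mathfrak m(p)$, and*
$$
\mathfrak m(p)=\lim_{i\to\infty}\Phi(i\kappa)^{(p-\alpha)/\kappa}\prod_{j=0}^i\frac{\Phi(\alpha+j\kappa)}{\Phi(p+j\kappa)}. \tag{4.4}
$$

**Proof.** Put $X=Z/\ell$. Since $Z\ge1$, relation (2.4) gives, for every $\delta\in[0,\eta]$,
$$
\Phi(p){\bf E}X^{p-\alpha}-\varepsilon\ell^\kappa{\bf E}X^{p+\kappa-\alpha}=(n/\ell)^{p-1}\ell^\kappa J+O(\ell^{-\delta}{\bf E}X^{p-\delta-\alpha}). \tag{4.5}
$$

First take $\delta=0$. In Case I we have $X\le2$, and $p=\alpha$ shows that $N^\kappa J$ is bounded. In Case II we have $\varepsilon\ell^\kappa=1$, so
$$
{\bf E}X^{p+\kappa-\alpha}+(n/\ell)^{p-1}\ell^\kappa J\le C\,{\bf E}X^{p-\alpha}.
$$
Induction over $p=\alpha,\alpha+\kappa,\ldots$ bounds both terms on the left for arbitrarily large $p$. As $n/\ell\to\infty$, the second term tends to zero for every $p$.

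In both cases (4.1) gives ${\bf E}X^{p-\alpha}\le C(1+{\bf E}X^{p+\kappa-\alpha})$ for $p>p_0$. By downward induction all these moments are bounded. Hence the laws of $X$ are tight in $(0,\infty)$, and $X^{p-\alpha}$ is uniformly integrable for each $p>p_0$.

Take a subsequence along which the law of $X$ and $\ell^\kappa J$ converge. Pass to the limit in (4.5) with a small $\delta>0$, and note that $\mathfrak m(\alpha)=1$.

In Case I we obtain $\Phi(p)\mathfrak m(p)-x_0\mathfrak m(p+\kappa)=J_0$, where $J_0=\lim N^\kappa J\ge0$. Since $\mathfrak m(p)\le1$ for $p\ge\alpha$, iteration gives $\mathfrak m(p)=J_0\mathcal E_p(x_0)/\Phi(p)$. Taking $p=\alpha$ proves (4.3).

In Case II we obtain $\mathfrak m(p+\kappa)=\Phi(p)\mathfrak m(p)$, and we use the Bohr–Mollerup argument (compare [16]). The function $\log\mathfrak m$ is convex, and its slope over $[s,s+\kappa]$ is $\kappa^{-1}\log\Phi(s)$. Since $\Phi(s+O(1))\sim\Phi(s)$,
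$$
\frac{\mathfrak m(p+(i+1)\kappa)}{\mathfrak m(\alpha+(i+1)\kappa)}\sim\Phi(i\kappa)^{(p-\alpha)/\kappa}.
$$
Together with the recurrence this gives (4.4). In both cases the limits do not depend on the subsequence. ∎

Every real $x_0$ can occur in Case I. So (4.3) and Lemma 3.3 show that $\Lambda$ is positive and continuous on $\mathbb R$.

**Theorem 4.3.** *In Case III, $J\sim|\varepsilon|$. If $a=C_0\zeta$ with a sufficiently large constant $C_0$, then*
$$
{\bf E}(Z+a)^{-\alpha-1}=O(N^{-\alpha-1}),\qquad {\bf E}[\overline F(Z-1);Z>a]\sim cN^{-\alpha}. \tag{4.6}
$$

**Proof.** Here $\zeta=|\varepsilon|^{-1/\kappa}$ is bounded below and $\zeta/N\to0$. We have
$$
(D+\varepsilon)1=c^{-1}{\bf E}[S;S>z-1]\ge0,
$$
so (2.2) gives $|\varepsilon|\le J\le|\varepsilon|+CM(1)$. For $p\in(\theta_+,1)$ and any $\delta>0$, (4.1) gives
$$
M(1)\le(\delta N)^{1-p}M(p)+(\delta N)^{-\kappa}\le\big(C\delta^{1-p}+\delta^{-\kappa}/|x|\big)J.
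$$
Hence $J\sim|\varepsilon|$.

For $b\ge1$ put $w(z)=(z+b)^{-\alpha-1}$. We claim that $(D+\varepsilon)w\ge-C_1b^{-\kappa}w$, with $C_1$ independent of $b$. For $z\ge b$ this follows from (2.3) with $h=Cw$. For $z<b$, use $(D+\varepsilon)1\ge0$ and apply (2.3) to $w-w(0)$, which has the majorant $Cb^{-\alpha-2}y$. Now (2.2) gives
$$
(|\varepsilon|-C_1b^{-\kappa})\,{\bf E}(Z+b)^{-\alpha-1}\le N^{-\alpha-1}J.
$$

Taking $b=a$ proves the first part of (4.6). Taking $b=(\zeta N)^{1/2}$ gives ${\bf E}(N/(Z+b))^{\alpha+1}\le1+o(1)$. Since $Z\le n$, it follows that $Z/N\to1$ in probability. The first part of (4.6) also gives ${\bf E}[Z^{-\alpha};a<Z\le\delta N]\le C\delta N^{-\alpha}$. These two facts prove the second part. ∎

## 5. Asymptotic theorems for the probability of refusal

We now find $\Pi$ in each case and join the answers. Put
$$
H=\begin{cases}1/\Phi(0),&\alpha<\alpha_c,\\ \log(1+\zeta)/\Phi'(0),&\alpha=\alpha_c,\\ A,&\alpha>\alpha_c.\end{cases}
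$$
Let $B_+$ be the value of (4.4) at $p=\theta_++\kappa$.

**Theorem 5.1.** *In Case I, $\Pi\sim cH\Lambda(x_0)N^{\theta_+-\alpha}$. In Case II, $\Pi\sim cHB_+\varepsilon^{(\alpha-\theta_+)/\kappa}$.*

**Proof.** Put $K=n^{\theta_+-1}J+\varepsilon M(\theta_++\kappa)$. The series satisfy
$$
\mathcal E_p(x)=1+x\,\mathcal E_{p+\kappa}(x)/\Phi(p+\kappa).
$$
By Theorem 4.2, $\ell^{\alpha-\theta_+}K$ therefore tends to $\Lambda(x_0)$ in Case I and to $B_+$ in Case II. We must prove that $\Pi\sim cHK$. By (2.1),
$$
\Pi=cM(0)+O(M(-\delta)),\qquad 0<\delta\le\eta. \tag{5.1}
$$

If $\alpha<\alpha_c$, choose $-\delta>p_0$. Theorem 4.2 gives $M(-\delta)=o(\ell^{-\alpha})$. Then (2.4) with $p=0$ gives $\Phi(0)M(0)\sim K$.

If $\alpha=\alpha_c$, then (4.1) gives $M(-\beta)=O(\ell^{-\alpha})$. Take $u=z^{-1}\log z$, with the majorant $Cy^{-1}(y^\beta+y^{-\beta})$. Differentiating $Lz^{p-1}$ at $p=0$ gives $Lu=\Phi'(0)z^{-\alpha}$. By Lemmas 2.1 and 2.2,
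$$
\Phi'(0)M(0)=J\frac{\log n}{n}+\varepsilon{\bf E}\frac{\log Z}{Z}+O(\ell^{-\alpha})=K\log\ell+O(\ell^{-\alpha}).
$$
The last step uses $J+|\varepsilon|=O(\ell^{-\kappa})$ and ${\bf E}[X^{-1}|\log X|]=O(1)$. Since $\log\ell\sim\log(1+\zeta)$, relation (5.1) gives the result.

If $\alpha>\alpha_c$, put $g_N=(D+\varepsilon)z^{\theta-1}$. Then ${\bf E}g_N(Z)=K$ by (2.2), and $|g_N|\le Cz^{\theta-\alpha-\eta}$ by (2.3). Also $g_N\to g_*$ uniformly on bounded sets, and $M(\theta-\beta)=O(K)$ by (4.1). Lemma 3.4 with $a=n$ and $\omega=K$ gives the result, including $0<A<\infty$. ∎

**Theorem 5.2.** *In Case III, $\Pi\sim cN^{-\alpha}$ if $\alpha<\alpha_c$. If $\alpha\ge\alpha_c$, then*
$$
\Pi\sim cN^{-\alpha}\big(1+HB_-\zeta^{1+\theta}/N\big).
$$

**Proof.** Let $a=C_0\zeta$. By Theorem 4.3, it remains to estimate $\Pi_0={\bf E}[\overline F(Z-1);Z\le a]$.

If $\alpha<\alpha_c$, then (4.2) with $p=q=0$ and (4.6) give $\Pi_0=O(\zeta N^{-\alpha-1})=o(N^{-\alpha})$. If $\zeta$ is bounded, (4.6) gives $\Pi_0=O(N^{-\alpha-1})$.

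We may thus assume that $\theta\ge0$ and $\zeta\to\infty$, so that $\varrho\to1$. Put $\omega=B_-\zeta^{1+\theta}N^{-\alpha-1}$. By (4.2) and (4.6),
$$
{\bf E}[Z^{\theta-\beta-\alpha};Z\le a]=O(\omega). \tag{5.2}
$$
Let $u_0(z)=\zeta^{\theta-1}U(z/\zeta)=z^{\theta-1}\mathcal E_\theta(\varepsilon z^\kappa)$. Lemma 3.3 and Theorem 4.3 give $Lu_0=\varepsilon u_0$ and $u_0(n)J\sim\omega$.

Suppose that $\theta>0$. By Lemmas 2.2 and 3.3,
$$
|Du_0(z)|\le Cz^{-\alpha-1}\min\{z,\zeta\}^{1+\theta-\eta}.
$$
By (4.6), the event $\{Z>a\}$ contributes $o(\omega)$ to (2.2). Hence ${\bf E}[Du_0(Z);Z\le a]\sim\omega$. On $[1,\infty)$ the functions $u_0$ are bounded by one and converge locally uniformly to $z^{\theta-1}$. So $Du_0\to g_*$ locally uniformly. Lemma 3.4 gives $\Pi_0\sim cA\omega$.

Suppose that $\theta=0$. Take
$$
u=u_0\log\zeta+u_1,\qquad u_1(z)=\chi(z/a)\,z^{-1}\log(z/\zeta).
$$
For $z\le a$ we have $zu(z)=\log z+(\mathcal E_0(\varepsilon z^\kappa)-1)\log\zeta$ and $(z/\zeta)^\kappa\log\zeta\le Cz^\beta$. Together with Lemma 3.3 this shows that $u$ has the majorant $Cy^{-1}(y^\beta+y^{-\beta})(1+y/\zeta)^{-\alpha}$. Hence
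$$
Du=(L-\varepsilon)u_1+O\big(z^{-\alpha-1}\min\{z,\zeta\}^{1-\beta}\big).
$$
The remainder has expectation $O(\omega)$ by (5.2) and (4.6).

For $z>a$, scaling gives $|(L-\varepsilon)u_1|\le C\zeta z^{-\alpha-1}$, which also contributes $O(\omega)$. For $z\le a$,
$$
(L-\varepsilon)u_1=\Phi'(0)z^{-\alpha}+O(\zeta^{\beta-\kappa}z^{-1-\beta}).
$$
The last term contributes $O(\omega)$, by (4.2) with $p=q=\kappa-\beta$. Now (2.2) gives $\Phi'(0){\bf E}[Z^{-\alpha};Z\le a]\sim\omega\log\zeta$. By (2.1) and (5.2), $\Pi_0\sim cH\omega$. ∎

**Theorem 5.3.** *Formula (1.3) holds along every sequence (1.1). Moreover,*
$$
\Lambda(x)\sim B_+x^{(\alpha-\theta_+)/\kappa},\qquad x\to+\infty.
$$
*As $x\to-\infty$, $\Lambda(x)\to\Phi(0)$ if $\alpha<\alpha_c$, and $\Lambda(x)\sim B_-|x|^{-(1+\theta)/\kappa}$ if $\alpha\ge\alpha_c$.*

**Proof.** Let $x_i\to+\infty$ or $x_i\to-\infty$. Choose $N_i\ge i$, with $\varepsilon=x_iN_i^{-\kappa}$, so large that $|\varepsilon|\le1/i$ and the Case I formula has relative error at most $1/i$. If $\alpha\ge\alpha_c$, require also $H\zeta^{1+\theta}/N_i\ge i$. This is possible because, for fixed $x_i$, the ratio $\zeta/N$ is constant while $H\zeta^\theta\to\infty$.

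The resulting sequence belongs to Case II or III. Comparing the two expressions for $\Pi$, with $N/\zeta=|x_i|^{1/\kappa}$, gives the asymptotics of $\Lambda$. With these, (1.3) reduces in each of the three cases to Theorem 5.1 or 5.2. ∎

**Special case.** At load one,
$$
\Pi\sim cH\Big(\frac1\alpha-\frac{\pi}{\sin\pi\alpha}\Big)N^{\theta_+-\alpha}.
$$
For $\alpha=3/2$ this says that $\Pi/{\bf P}\{S>N\}\to(\pi+2/3)/(2-2\log2)\approx6.21$.

If the input is also Poisson, an arrival finds the buffer empty with probability $\lambda cJ$. The mean number of refused messages per busy period is then $\Pi/(\lambda cJ)\sim mHN^{\theta_+-1}$. It tends to zero, whereas in [1], [2] it equals one.

## 6. The least possible loss

We now allow the buffer to refuse messages that fit. An *admission rule* decides on each such message at its arrival, knowing its length and the past. Accepted messages are never removed. The loss of a rule is the upper limit of the expected fraction refused among the first $i$ messages. Let $\Pi^*$ be the infimum over all rules.

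In this section $z\in[0,N]$ is the free space itself. For a nondecreasing $V$ on $[0,\infty)$ of at most linear growth, put $\overline V(z)={\bf E}V(z+T)$. Set $V=\overline V=-\infty$ at negative arguments, and define
$$
\mathcal BV(z)=V(z)-\overline V(z)+{\bf E}\min\{1,\overline V(z)-\overline V(z-S)\}.
$$
The limiting objects are
$$
\mathcal G_xV(y)=xV'(y)+\int_0^\infty\big[\min\{1,V(y)-V(y-s)\}-sV'(y)\big]\alpha s^{-\alpha-1}ds,
$$
$$
G(x)=\sup_V\ \inf_{0<y\le1}\mathcal G_xV(y). \tag{6.1}
$$
The supremum is over nondecreasing functions on $[0,1]$ with Lipschitz derivative. The map $V\mapsto\mathcal G_xV(y)$ is concave, and its value at $V=0$ is $y^{-\alpha}$. In particular $G\ge1$.

**Lemma 6.1.** *For every $V$ as above, $\Pi^*\ge\inf_{[0,N]}\mathcal BV$. There is a nondecreasing $V_N$, constant on $[N,\infty)$, with $\mathcal BV_N=\Pi^*$ on $[0,N]$. Also, $\Pi^*$ is nondecreasing in $\lambda$.*

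**Proof.** Under any rule, the conditional mean of ${\bf I}\{\text{refusal}\}+V(z)-V(\text{next state})$ is at least $\mathcal BV(z)$. Summing over arrivals gives the first claim.

Consider nondecreasing functions on $[0,N]$, continued as constants. The map
$$
V\mapsto V-\mathcal BV={\bf E}\max\{\overline V(z)-1,\overline V(z-S)\}
$$
preserves this class. It contracts the oscillation of a difference by the factor ${\bf P}\{T<N\}<1$. A fixed point modulo constants has $\mathcal BV_N$ constant. The rule that attains the maximum has exactly this loss, so the constant is $\Pi^*$.

Thus $\Pi^*=\max_V\inf_{[0,N]}\mathcal BV$, and each $\mathcal BV$ is nondecreasing in $\lambda$. ∎

**Lemma 6.2.** *In Case I, consider nondecreasing $V$ on $[0,\infty)$ for which $V'$ and its Lipschitz constant are bounded by a fixed $Q$. For each $\delta>0$, the quantities*
$$
c^{-1}N^\alpha\,\mathcal B[V(\cdot/N)](Ny)\quad\text{and}\quad\mathcal G_{x_0}V(y)
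$$
*differ by $o(1)$, uniformly in $V$ and $y\in[\delta,1]$. If $\delta$ is small in terms of $Q$ and $x_0$, and $N$ is large, both exceed $\gamma\delta^{-\alpha}$ for $y\le\delta$.*

**Proof.** Put $f(s)=\min\{1,V(y)-V(y-s)\}-sV'(y)$. Taylor's formula and ${\bf E}T=m-c\varepsilon$ give
$$
\mathcal B[V(\cdot/N)](Ny)=c\varepsilon V'(y)/N+{\bf E}f(S/N)+O(N^{-2}).
$$
For $y\ge\delta$, the function $f$ has a jump of size at most one at $s=y$. Elsewhere $|f'(s)|\le C_\delta\min\{s,1\}$. The first claim follows from ${\bf E}f(S/N)=\int\overline F(Ns)\,df(s)$ and (2.1).

For $z=Ny\le\delta N$ we have ${\bf E}f(S/N)\ge\gamma(1+z)^{-\alpha}-C(1+z)^{-\kappa}/N$. Likewise $\mathcal G_{x_0}V(y)\ge y^{-\alpha}-Cy^{-\kappa}$. These bounds give the second claim. ∎

**Theorem 6.3.** *Along every sequence (1.1),*
$$
\Pi^*\sim G(x)\,{\bf P}\{S>N\}.
$$
*The function $G$ is finite and continuous, $G(-\infty)=1$, and $G(x)\sim(\kappa x/\alpha)^{\alpha/\kappa}$ as $x\to+\infty$.*

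**Proof.** *Step 1: a family of rules.* For $0<d\le1/2$ and $0<a\le\infty$, let the rule $(d,a)$ accept a message if and only if $S\le b:=\min\{dz,a\}$. Put
$$
w=z+1/d,\qquad r={\bf E}[S;S>b],\qquad \Delta=T-S\,{\bf I}\{S\le b\}.
$$
Then ${\bf E}\Delta=r-c\varepsilon$, and $r$ has order $(1+b)^{-\kappa}$. Also ${\bf E}\Delta^2\le C(1+b)^{1-\kappa}\le C_2\,d\,w\,r$. Since $\log(1+t)\ge t-t^2$ for $t\ge-1/2$,
$$
{\bf E}\log(1+\Delta/w)\ge\big((1-C_2d)r-c\varepsilon\big)/w. \tag{6.2}
$$
In the stationary regime of this rule, the mean overshoot over $N$ is ${\bf E}r-c\varepsilon$. Concavity of the logarithm therefore gives
$$
{\bf E}\,\frac{(1-C_2d)r-c\varepsilon}{w}\le\frac{{\bf E}r-c\varepsilon}{N+1/d}. \tag{6.3}
$$

*Step 2: Case I, lower bound.* Extend any $V$ from (6.1) linearly beyond $1$ and apply Lemmas 6.1 and 6.2. This gives $\liminf c^{-1}N^\alpha\Pi^*\ge G(x_0)$.

*Step 3: Case I, upper bound.* We first show that, for a constant $K$ independent of $\delta>0$,
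$$
V_N(z_2)-V_N(z_1)\le K\log(z_2/z_1)+o(1)\quad\text{uniformly in }\delta N\le z_1\le z_2. \tag{6.4}
$$
We may assume $z_2\le N$. Run the rule $(d,\infty)$ from $z_1$ until the state first reaches $[z_2,N]$. This time has finite mean. Since $\mathcal BV_N\ge0$ and $V_N$ is monotone, the left side of (6.4) is at most the mean number of refusals during the run.

As $\varepsilon=O(N^{-\kappa})$, we can fix $d$ so small that the right side of (6.2) is at least $\gamma w^{-\alpha}$. Capping the argument of the logarithm at $z_2+\sqrt N+1/d$ changes its mean increment by at most ${\bf E}(T-\sqrt N)_+=o(N^{-\alpha})$. The probability of refusal is at most $Cw^{-\alpha}$. Summing the mean increments over the run proves (6.4).

Let $\phi$ be a smooth probability density supported in $[\delta,2\delta]$, and put
$$
W(y)=\int V_N(N(y+t))\,\phi(t)\,dt,\qquad y\ge0.
$$
By (6.4), $W'$ and $W''$ are bounded by a constant $C_\delta$. Also $W(y+h)-W(y)\le Kh/(y+\delta)+o(1)$ for $h>0$. Hence $W'(y)\le(K+1)/y$ on $(0,1]$ for large $N$.

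Put $\sigma=1-2\delta$. The minimum in $\mathcal B$ is concave, and it takes its largest value when $S>z$. Therefore
$$
\mathcal B[W(\cdot/N)](z)\ge\int\mathcal BV_N(z+Nt)\,\phi(t)\,dt=\Pi^*,\qquad 0\le z\le\sigma N.
$$
Lemma 6.2 at $y=1/2$ shows that $N^\alpha\Pi^*$ is bounded. Both parts of that lemma then give
$$
\inf_{0<y\le\sigma}\mathcal G_{x_0}W(y)\ge c^{-1}N^\alpha\Pi^*-o(1).
$$

It remains to return to the interval $[0,1]$. Put $\widetilde W(y)=W(\sigma y)$ and $t=1-(K+1)|x_0|(1-\sigma^\kappa)$, which lies in $(0,1]$ for small $\delta$. Scaling and the bound on $W'$ give
$$
\mathcal G_{x_0}\widetilde W(y)\ge\sigma^\alpha\mathcal G_{x_0}W(\sigma y)-(1-t)/y.
$$
By concavity, for $0<y\le1$,
$$
\mathcal G_{x_0}(t\widetilde W)(y)\ge t\,\mathcal G_{x_0}\widetilde W(y)+(1-t)y^{-\alpha}\ge t\sigma^\alpha\mathcal G_{x_0}W(\sigma y).
$$
Hence $G(x_0)\ge t\sigma^\alpha\limsup c^{-1}N^\alpha\Pi^*$. Letting $\delta\to0$ and using Step 2, we obtain $c^{-1}N^\alpha\Pi^*\to G(x_0)<\infty$.

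*Step 4: Case II.* Put $a_0=(\kappa\varepsilon/\alpha)^{-1/\kappa}$, so that $a_0\to\infty$ and $a_0/N\to0$. Under any rule, the mean total length refused among $i$ messages is at least $ic\varepsilon-N$. A refused message has length at most $a_0+(S-a_0)_+$. Thus
$$
a_0\Pi^*\ge c\varepsilon-{\bf E}(S-a_0)_+\sim ca_0^{-\kappa}.
$$

For the reverse bound, use the rule $(d,a)$ with $a=(1-\delta)a_0$. Then $r\ge(1+\delta')c\varepsilon$ for some $\delta'>0$. For small fixed $d$, (6.3) gives ${\bf E}[r/w]\le C\,{\bf E}r/N$. Splitting according to whether $dz\ge a$ gives
$$
{\bf E}r\le C\varepsilon+Ca\,{\bf E}[r/w].
$$
So ${\bf E}r=O(\varepsilon)$. The loss is at most
$$
\overline F(a)+C\,{\bf E}[r/w]=\overline F(a)+O(\varepsilon/N)\sim ca^{-\alpha}.
$$
Letting $\delta\to0$ proves $\Pi^*\sim ca_0^{-\alpha}$.

*Step 5: Case III.* We first prove that $G(-\infty)=1$. Let $\varphi'(y)=Q(1-y)^j/y$ on $(0,1]$, where $j\ge1$ is an integer. As $y\to0$,
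$$
y^\alpha\mathcal G_0\varphi(y)\to Q^\alpha\int_0^\infty\big[\min\{1,-Q\log(1-t/Q)\}-t\big]\alpha t^{-\alpha-1}dt,
$$
where the minimum is one for $t\ge Q$. For $Q\ge2$ the bracket is at most $t^2/Q$ when $t\le1$, and it equals $1-t$ when $t>1$. Fix $Q$ so large that the limit is negative. Then $\mathcal G_0\varphi$ is continuous and bounded above on $(0,1]$.

For $V$ in (6.1), the function $V-\varphi$ attains its minimum at some $y\in(0,1]$. There $V'(y)=\varphi'(y)$. This holds also if $y=1$, because $V'\ge0$ and $\varphi'(1)=0$. Hence $\mathcal G_xV(y)\le\mathcal G_x\varphi(y)$, and
$$
G(x)\le\sup_y\big(x\varphi'(y)+\mathcal G_0\varphi(y)\big)\to\mathcal G_0\varphi(1),\qquad x\to-\infty.
$$
By dominated convergence, $\mathcal G_0\varphi(1)\to1$ as $j\to\infty$. Thus $G(-\infty)=1$.

In Case III, monotonicity in $\lambda$ gives $\limsup c^{-1}N^\alpha\Pi^*\le G(x_0)$ for every $x_0$. Since $\Pi^*\ge\overline F(N)$, we conclude that $\Pi^*\sim cN^{-\alpha}$.

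*Step 6: joining the cases.* Use the diagonal choice of $N_i$ from the proof of Theorem 5.3. For $x_i\to x_0$ it shows that $G$ is continuous. For $x_i\to+\infty$ it gives, with Step 4, the stated asymptotics of $G$. The three cases now combine into the asserted formula. ∎

**Corollary 6.4.** *The ratio $\Pi/\Pi^*$ is bounded along every sequence (1.1) if and only if $\alpha<\alpha_c$. For every $\alpha\in(1,2)$ and every sufficiently small fixed $d$, the rule $(d,\infty)$ has loss $O(\Pi^*)$ along every sequence (1.1).*

**Proof.** For $\alpha<\alpha_c$, the function $\Lambda/G$ is continuous and has finite limits at $\pm\infty$. For $\alpha\ge\alpha_c$ and $\varrho=1$, we have $\Pi/\Pi^*\sim H\Phi(\alpha)N^\theta/G(0)\to\infty$.

Under the rule $(d,\infty)$, put $y=({\bf E}w^{-\alpha})^{1/\alpha}$. Inequality (6.3), the bound $w\le N+1/d$ and Hölder's inequality give
$$
y^\alpha\le C\varepsilon_+y+Cy^\kappa/N.
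$$
Hence the loss is at most $Cy^\alpha\le C(N^{-\alpha}+\varepsilon_+^{\alpha/\kappa})=O(\Pi^*)$. ∎

**Note.** The rule $(d,\infty)$ never lets one message take more than a fixed fraction of the free space. Thresholds proportional to the free space were proposed for shared-memory switches by Choudhury and Hahne [6].

## 7. The effect of redundant packets

We return to the design question of [1]. Suppose that redundancy lengthens all messages by a common factor $k$. This is equivalent to replacing $(N,\lambda)$ by $(N/k,k\lambda)$, so our theorems apply.

Let $p(\varrho)$ be the probability that a message is corrupted when the resulting load is $\varrho$. As in [1], corruption is independent of the lengths and of the queue, and a corrupted message still occupies the buffer. The total loss probability is $p(\varrho)+(1-p(\varrho))\Pi$.

**Corollary 7.1.** *Let $p$ be nonincreasing, and suppose that $p(1)-p(\varrho)\ge\gamma(\varrho-1)$ for some $\gamma>0$ and all $\varrho>1$ near one. Fix $\varrho>1$ sufficiently near one. Then, for all large $N$, the total loss probability at load $\varrho$ is smaller than at any load not exceeding one.*

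**Proof.** Since $\theta_+<1$, the exponent $(\alpha-\theta_+)/\kappa$ exceeds one. Case II of Theorem 5.1 therefore gives $\limsup_{N\to\infty}\Pi=o(\varrho-1)$ as $\varrho\downarrow1$. So the total loss at load $\varrho$ is eventually below $p(1)$. At any load not exceeding one it is at least $p(1)$. ∎

For messages of equal length, the overflow probability is at least $1-1/\varrho$, and a small linear gain does not pay for overload. With heavy-tailed lengths, the excess work is removed by refusing a much smaller number of long messages.

## References

[1] V. M. Abramov, *Asymptotic behavior of the number of lost messages*. SIAM J. Appl. Math. 64 (2004) pp. 746–761.

[2] V. M. Abramov, *On a property of a refusals stream*. J. Appl. Probab. 34 (1997) pp. 800–805.

[3] A. Braverman, J. G. Dai and M. Miyazawa, *Heavy traffic approximation for the stationary distribution of a generalized Jackson network: the BAR approach*. Stochastic Systems 7 (2017) pp. 143–196.

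[4] M. E. Caballero, L. Chaumont and V. Rivero, *Lévy processes resurrected in the positive half-line*. arXiv:2404.19399.

[5] P. Carmona, F. Petit and M. Yor, *On the distribution and asymptotic results for exponential functionals of Lévy processes*. In: Exponential Functionals and Principal Values Related to Brownian Motion, Bibl. Rev. Mat. Iberoamericana, Madrid, 1997.

[6] A. K. Choudhury and E. L. Hahne, *Dynamic queue length thresholds for shared-memory packet switches*. IEEE/ACM Trans. Networking 6 (1998) pp. 130–140.

[7] M. E. Crovella and A. Bestavros, *Self-similarity in World Wide Web traffic: evidence and possible causes*. IEEE/ACM Trans. Networking 5 (1997) pp. 835–846.

[8] B. Gavish and P. J. Schweitzer, *The Markovian queue with bounded waiting time*. Management Sci. 23 (1977) pp. 1349–1357.

[9] N. Georgiou, M. V. Menshikov, D. Petritis and A. R. Wade, *Markov chains with heavy-tailed increments and asymptotically zero drift*. arXiv:1806.07166.

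[10] F. N. Gouweleeuw, *The loss probability in finite-buffer queues with batch arrivals and complete rejection*. Probab. Engrg. Inform. Sci. 8, No. 2 (1994).

[11] P. Kim, R. Song and Z. Vondraček, *Positive self-similar Markov processes obtained by resurrection*. arXiv:2206.06189.

[12] N. V. Krylov, *On the rate of convergence of finite-difference approximations for Bellman's equations*. St. Petersburg Math. J. 9 (1998) pp. 639–650.

[13] K. Maulik and B. Zwart, *Tail asymptotics for exponential functionals of Lévy processes*. Stochastic Process. Appl. 116 (2006) pp. 156–177.

[14] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*. Springer, London, 1993.

[15] P. Patie, *Infinite divisibility of solutions to some self-similar integro-differential equations and exponential functionals of Lévy processes*. Ann. Inst. H. Poincaré Probab. Statist. 45 (2009) pp. 667–684.

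[16] R. Webster, *Log-convex solutions to the functional equation $f(x+1)=g(x)f(x)$: $\Gamma$-type functions*. J. Math. Anal. Appl. 209 (1997) pp. 605–623.

[17] D. V. Widder, *The Laplace Transform*. Princeton University Press, Princeton, 1941.

[18] R. W. Wolff, *Losses per cycle in a single-server queue*. J. Appl. Probab. 39 (2002) pp. 905–909.

[19] B. Zwart, *Loss asymptotics for the single-server queue with complete rejection*. Math. Methods Oper. Res. 81 (2015) pp. 299–315.
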